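# Hardness of fitting neural networks to examples with two active inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider training neural networks on Boolean examples in which exactly two inputs are equal to one. We show that, given such a training set labeled without error by a conjunction of three linear threshold units, it is NP-hard to classify a proportion $1/2+\varepsilon$ of it correctly with a network of any fixed size. The network may have any fixed depth, and threshold, sigmoid or piecewise polynomial units. In fact, a hypothesis on these inputs is a matrix, and the result holds against every matrix of bounded VC-dimension. For quadratic loss we obtain the corresponding optimal gap of $1/4-\varepsilon$. In contrast, an advantage of order $1/\log n$ over guessing can be achieved efficiently, where $n$ is the number of inputs.

## 1. Introduction

Bartlett and Ben-David [3], extending a reduction of Blum and Rivest [4], showed that for $k\ge3$ it is NP-hard to fit a conjunction of $k$ linear threshold units with error below $c/k^2$, even when a perfect fit exists. Their examples are Boolean vectors with at most two ones. However, these samples are hard only because the output unit is prescribed. An example is labeled 0 exactly when it has a single one, so a disjunction of two threshold units fits them all. To treat other output units, Bartlett and Ben-David append rational coordinates.

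This suggests a question about the original domain. If a small threshold network labels examples with two active inputs, can one efficiently find *some* small network that does noticeably better than guessing? There is reason to expect so. Each example is a constraint on two variables, namely the weight vectors of its two inputs. Over a fixed finite domain, semidefinite programming beats a random assignment on every satisfiable system of such constraints [12]. In this paper we show that the answer is nevertheless no.

One line of earlier work obtains the optimal gap for richer inputs. Khot and Saket [14] show, under randomized reductions, that an intersection of two halfspaces in $\mathbf R^n$ is hard to fit with accuracy $1/2+\varepsilon$ by any function of a constant number of halfspaces. Ghoshal and Saket [9] prove this for Boolean inputs. The number of ones in their examples grows with $1/\varepsilon$ and with the size of the hypothesis, and both results concern threshold hidden units.

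A second line concerns constraints on two variables. Guruswami et al. [10] derive the optimal gap for maximum acyclic subgraph from the Unique Games Conjecture, a proof of which has now been announced [18]. This amounts to fitting one threshold unit to examples with two nonzero coordinates. Here the labels must be noisy, since otherwise linear programming succeeds. Hardness results for matrix completion [7, 11] allow exact data and a hypothesis of larger rank, but they require every observed entry to be matched approximately.

Our result has two active inputs, no noise and the optimal gap, and it applies to a much larger class of hypotheses. We assume only that the hypothesis, viewed as a matrix indexed by the two active inputs, has bounded VC-dimension. This includes all networks of fixed size with the usual activation functions. It also includes matrices with no low-dimensional parametrization: there are $n\times n$ matrices of VC-dimension 2 whose sign rank is $\Omega(\sqrt n/\log n)$ [1]. Some restriction is necessary, since a table fits any consistent sample and has VC-dimension at most $\log_2 n$.

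We reduce from 2-to-1 games using long codes, as in [8]. Positive and negative examples differ by a small shift across a decision boundary, as in [3, 14]. The length of the shift is spread over many scales, an idea from [6, 10]. The new ingredients are a three-unit gadget that never errs, and an analysis that uses uniform convergence and chaining in place of an invariance principle.

Exact consistency relies on the recent preprint [17], which proves that 2-to-1 games are hard with perfect completeness. If the earlier theorem completed in [13] is used instead, our hardness results hold with a proportion $\varepsilon$ of the examples exempted from consistency.

The problem does become easier if the weights of the target network are bounded integers. A constant advantage can then be found efficiently (Theorem 4).

## 2. Preliminary definitions and notation

### 2.1. Pair samples and networks

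Let $P$ and $Q$ be disjoint finite sets indexing the $n$ inputs, and let $\mathbf e_p$ denote a unit vector. A *pair sample* $S$ is a sequence of examples $\mathbf e_p+\mathbf e_q$, with $p\in P$ and $q\in Q$, each labeled 0 or 1. Repetitions are allowed. The sample is *balanced* if half of its labels are 1.

We identify a function $f$ on such inputs with a $P\times Q$ matrix. Its *advantage* $\operatorname{adv}(f)$ is its average over the positive examples minus its average over the negative examples. On a balanced sample, a Boolean $f$ is correct on a proportion $(1+\operatorname{adv}(f))/2$.

For a Boolean matrix $h$, let $\dim h$ be the larger of the VC-dimensions of its family of rows and its family of columns. Passing to a submatrix does not increase it.

An *architecture* is a fixed feedforward network in which only the first layer sees the input, through affine functions with arbitrary weights. The number of units is independent of $n$. We allow threshold, logistic and piecewise polynomial activations, and arbitrary Boolean gates on the outputs of threshold units.

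**Lemma 1.** *For every architecture there is a $d$ such that $\dim \mathbf 1[f\ge t]\le d$ for every function $f$ that it computes and every real $t$.*

**Proof.** If there are $k$ first-layer units, then $f(\mathbf e_p+\mathbf e_q)=G(a_p+b_q,w)$. Here $a_p,b_q\in\mathbf R^k$, the vector $w$ lists the later weights, and $G$ is a fixed function definable in the real exponential field. Rows and columns are both traces of the definable family of sets $\{a:G(a+b,w)\ge t\}$. Such a family has finite VC-dimension (see [15]). □

### 2.2. Games

A *2-to-1 game* is a bipartite multigraph in which each edge $e=(u,v)$ carries a map $\pi_e:[2R]\to[R]$ whose fibres all have size two. A labeling $c$ gives left vertices labels in $[2R]$ and right vertices labels in $[R]$. It satisfies $e$ if $\pi_e(c(u))=c(v)$. The *value* of the game is the largest proportion of edges that a labeling satisfies.

**Theorem 1** (OpenAI [17]). *For every rational $\eta\in(0,1)$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value 1 from those of value at most $\eta$.*

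### 2.3. Probabilistic tools

All probability spaces are finite, all norms are $L^2$ norms, and $C$ denotes a sufficiently large absolute constant. We write $f=\sum_T f_T$ for the orthogonal (Efron–Stein) decomposition of a function on a product space. For a set $B$ of coordinates, put
$$I_B(f)=\big\|\mathbf E[f\mid x_B]-\mathbf Ef\big\|=\Big(\sum_{\emptyset\ne T\subseteq B}\|f_T\|^2\Big)^{1/2}.$$

We use four standard facts. In the first two, $\mathcal F$ is a class of Boolean functions of VC-dimension at most $d$, where $d\ge1$.

**(F1)** For $m$ independent observations from one distribution, the expected maximum over $\mathcal F$ of the absolute difference between empirical and true means is at most $C\sqrt{d/m}$ [19, Section 8.3].

**(F2)** For every distribution and $0<r<1$, the class $\mathcal F$ contains an $r$-net of size at most $(2/r)^{Cd}$ [19, Section 8.3].

**(F3)** Suppose that each of $\xi_1,\dots,\xi_N$ has variance at most $v^2$ and is a sum of independent centered terms bounded in absolute value by $b$. Then $\mathbf E\max_i|\xi_i|\le C(v\sqrt{\log 2N}+b\log 2N)$ [5, Chapter 2].

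**(F4)** For $\theta,a\in(0,1)$ there is a $c>0$ with the following property. On any power of a space whose atoms have probability at least $a$, every Boolean $g$ satisfies $\sum_T\theta^{|T|}\|g_T\|^2\le(\mathbf Eg)^{1+c}$. This is hypercontractivity [16, Chapter 10].

**Lemma 2.** *Let $\mathcal F$ be as above, on a product space, and let $0<\tau<1$. At most $\Lambda(\tau)=4\tau^{-2}(4/\tau)^{Cd}$ sets $T$ satisfy $\max_{f\in\mathcal F}\|f_T\|\ge\tau$.*

**Proof.** Fix a $\tau/2$-net. Each such $T$ has $\|g_T\|\ge\tau/2$ for some $g$ in the net, and $\sum_T\|g_T\|^2\le1$. □

A *channel* $W$ from $\Omega$ to $Y$ assigns a distribution $W(\cdot\mid\omega)$ on $Y$ to each $\omega\in\Omega$. It acts on functions by $(Wg)(\omega)=\sum_yW(y\mid\omega)g(y)$.

## 3. Results

We state the results here and prove them in Section 4.

**Theorem 2.** *For every $d\ge1$ and $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a balanced pair sample.*

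**Yes.** *There are linear threshold functions $f_1,f_2,f_3$ such that every label equals both $f_1\wedge f_2\wedge f_3$ and $f_1+f_2+f_3-2$. Moreover, $f_1\wedge f_2$ errs on a proportion at most $\varepsilon$.*

**No.** *Every Boolean matrix $h$ with $\dim h\le d$ has $|\operatorname{adv}(h)|\le\varepsilon$.*

The reduction is deterministic. In the first case the matrix of the conjunction has dimension at most 3, because its rows and columns are traces of orthants in $\mathbf R^3$. Thus, given a list of entries of a matrix of VC-dimension 3, it is NP-hard to match a proportion $1/2+\varepsilon$ of them with a matrix of any bounded VC-dimension.

Next we consider the problems of [3]. Let $F$ be a class of Boolean functions of $k$ variables.

**Max $k$-$F$ Consistency.**
*Input:* A labeled sample.
*Goal:* Choose $g\in F$ and linear threshold functions $f_1,\dots,f_k$ so that $g(f_1,\dots,f_k)$ is correct on as large a proportion of the sample as possible.

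The *relative error* of a solution is its shortfall from the optimum, divided by the optimum. A *squashing function* is a nondecreasing map $\mathbf R\to[0,1]$ with limits 0 and 1.

**Theorem 3.** *Fix $\varepsilon>0$. The following statements hold for pair samples.*

1. *Let $k\ge3$ and let $F$ contain the conjunction. It is NP-hard to approximate Max $k$-$F$ Consistency with relative error less than $1/2-\varepsilon$, even when the optimum is 1, and even if the solution may use any fixed architecture. For $k=2$ the same holds with optimum at least $1-\varepsilon$.*
2. *Suppose that a network with three threshold hidden units and a linear output unit with weights $1,1,1$ has quadratic loss zero. It is NP-hard to achieve average quadratic loss below $1/4-\varepsilon$ with any of the following:*
   - *a fixed architecture;*
   - *a fixed number of threshold hidden units and a squashing output unit;*
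   - *any number of squashing hidden units and a linear output unit whose weights have $\ell_1$ norm at most a fixed $B$.*

Constant hypotheses show that $1/2$ and $1/4$ cannot be increased. On the samples in part 2, a squashing output unit has infimum loss zero, by scaling the output weights. Hence the gaps $c/k$, $c/k^2$ and $c/2^k$ of [3] are all replaced by optimal constants. The last item of part 2 is the setting of a conjecture in [3, Section 5]. For unrestricted inputs and nonzero optimal loss, that conjecture can already be deduced from [9].

The next theorem, an adaptation of the method of [6], limits how far Theorem 2 can be strengthened.

**Theorem 4.** *Given a balanced pair sample consistent with a conjunction of $k$ linear threshold functions, one can find in polynomial time a linear threshold function with advantage $\Omega(1/(k\log n))$. If the $k$ functions have integer weights of magnitude at most $B$, the advantage is $\Omega(1/(k\log 2B))$.*

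## 4. Reductions

### 4.1. A gadget with three hidden units

We need two ways to choose an orthant in $\mathbf R^3$, given two independent random points. The first orthant must always contain both points and the second must contain neither, yet the two choices must be statistically similar.

A point will consist of a *position* in $[3N]$ and a *bit*. Write $X=[3N]\times\{0,1\}$, and let $\mu$ be the uniform distribution on $\Omega=X^2$. For a channel $W$ on $\Omega$, let $\overline W$ be its average over the two bits.

**Lemma 3.** *Let $m\ge1$ be an integer, $\gamma=1/(16m)$ and $\lambda>0$. There are an integer $N$, a finite set $Y$ containing a symbol $*$, maps $a:X\to\mathbf Z^3$ and $b:Y\to\mathbf Z^3$, and rational channels $W^+,W^-$ from $\Omega$ to $Y$ with the following properties, for $\sigma=\pm$.*

**(a)** *If $W^+(y\mid x,x')>0$, then $a(x),a(x')\le b(y)$ coordinatewise. If $W^-(y\mid x,x')>0$, then each of $a(x),a(x')$ exceeds $b(y)$ in exactly one coordinate.*

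**(b)** *$W^\sigma=(1-\frac1{2m})U^\sigma+\frac1{2m}V^\sigma$ for channels $U^\sigma,V^\sigma$, where $U^\sigma$ ignores the bits.*

**(c)** *Both channels send $\mu$ to the same distribution $\nu$, which has full support. Also, $\overline W^\sigma(*\mid\omega)=\gamma$ for all $\omega$.*

**(d)** *$\|(\overline W^+-\overline W^-)g\|_\mu\le\lambda\|g\|_\nu$ for all $g$.*

**(e)** *$a_3\le2$ everywhere, and $\nu\{b_3<2\}\le2\gamma$.*

**Proof.** Choose a rational $\kappa>0$ with $\kappa\le\gamma/3$ and $16\sqrt\kappa\le\lambda/2$. Choose $L$ so that $\Theta=\sum_{r=1}^L1/r\ge18/\lambda$, and put $p_r=1/(r\Theta)$.

Divide $[3N]$ into consecutive segments $\Sigma_1,\Sigma_2,\Sigma_3$ of length $N$. A *cell* is a set $\Gamma=\Sigma_i\times\Sigma_j$. Let $t(\Gamma)$ be the third index if $i\ne j$, and $i+1$ (cyclically) if $i=j$. Thus $t(\Gamma)\notin\{i,j\}$, and each index is used by three cells.

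A pair of positions $z=(s,s')$ is *$l$-safe* if $|s-s'|>2l$ and moving either entry by at most $l$ keeps it in its segment. Take $N$ so large that in each cell all but a proportion $\kappa^2$ of the pairs are $2L$-safe.

Let $z^r$ be obtained by moving each entry $r$ steps away from the other, or towards it if $r<0$. Suppose that $|r|\le L$. If $z$ is $L$-safe, then $z^r$ lies in the same cell, its entries are in the same order, and $(z^r)^{-r}=z$. If $z$ is $2L$-safe, then $z^r$ is $L$-safe.

*The points and symbols.* Put $a(s,w)=(s,-s,2w)$ for $s\in\Sigma_2$, and $a(s,w)=(s,-s,w)$ otherwise. A symbol *represents* the interval $[i,j]$ if its $b$-vector is $(j,-i,2)$. The set $Y$ consists of:

- the $L$-safe pairs, each representing the interval between its entries;
- $K_1,K_2,K_3$, where $K_t$ represents $\Sigma_t$;
- $H_1$ and $H_3$, representing $\Sigma_2\cup\Sigma_3$ and $\Sigma_1\cup\Sigma_2$ respectively;
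- $H_2$, with $b(H_2)=(3N,-1,1)$;
- $*$, with $b(*)=(3N,-1,0)$.

*Channels on positions.* Let $c_\Gamma=1-3\kappa$ for the diagonal cells and $c_\Gamma=1$ for the others. Let $\phi_\Gamma\ge1-\kappa$ be the proportion of $L$-safe pairs in $\Gamma$, and put
$$\zeta_\Gamma=(c_\Gamma-\kappa)/\phi_\Gamma\in[c_\Gamma-\kappa,\ c_\Gamma].$$
On input $z\in\Gamma$, the channel $Z^\sigma$ behaves as follows.

(i) For each $r\in[L]$ such that $z=y^{-\sigma r}$ for some $L$-safe $y$, it outputs this unique $y$ with probability $\zeta_\Gamma p_r$.

(ii) If $\Gamma=\Sigma_t\times\Sigma_t$, then with probability $3\kappa$ it outputs $K_t$ when $\sigma=+$, and $H_t$ when $\sigma=-$.

(iii) With the remaining probability $D^\sigma(z)$, it outputs $H_{t(\Gamma)}$ when $\sigma=+$, and $K_{t(\Gamma)}$ when $\sigma=-$.

We have $D^\sigma\ge0$ because $\zeta_\Gamma\le c_\Gamma$. Let $z$ be uniform. For either sign, an $L$-safe $y\in\Gamma$ is output with probability $\zeta_\Gamma/(3N)^2$. It follows that $D^\sigma$ has mean $c_\Gamma-\zeta_\Gamma\phi_\Gamma=\kappa$ on each cell. Each $H_t$ and each $K_t$ therefore has probability $\kappa/3$, for either sign. So $Z^+$ and $Z^-$ have a common output distribution $\nu_0$.

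For a $2L$-safe $z$, every $r$ occurs in (i), and $D^\sigma(z)\le\kappa$. Hence $\|D^\sigma\|^2\le2\kappa^2$.

*The norm of the difference.* Let $\|g\|_{\nu_0}=1$. Then $|g|\le\sqrt{3/\kappa}$ on the symbols $H_t$ and $K_t$. So (ii) and (iii) contribute to $(Z^+-Z^-)g$ a function of norm at most
$$(6+2\sqrt2)\,\kappa\sqrt{3/\kappa}\le16\sqrt\kappa.$$

For (i), define $G$ on $\mathbf Z^2$ to be $\zeta_\Gamma g$ on the $L$-safe pairs of each cell $\Gamma$, and zero elsewhere. Since $\zeta_\Gamma\le1$, we have $(3N)^{-2}\sum G^2\le1$. Let $G_<$ be the part of $G$ on increasing pairs, and let $v=(-1,1)$. The contribution of these pairs is
$$z\mapsto\sum_{r=1}^Lp_r\big(G_<(z+rv)-G_<(z-rv)\big),$$
which is supported on increasing pairs. This is a convolution whose Fourier multiplier has modulus $\frac2\Theta\left|\sum_{r\le L}\frac{\sin r\theta}r\right|$.

The last sum has modulus at most $1+\pi$. Indeed, for $0<\theta\le\pi$, the terms with $r\le1/\theta$ contribute at most 1, and summation by parts bounds the rest by $\theta/\sin(\theta/2)\le\pi$. Decreasing pairs are treated in the same way, and their contribution has disjoint support. By Parseval's identity, (i) contributes norm at most $9/\Theta$. Thus $\|(Z^+-Z^-)g\|\le\lambda$.

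We now prescribe $\overline W^\sigma=(1-\gamma)Z^\sigma+\gamma\delta_*$, where $\delta_*$ is the point mass at $*$. Then $\nu=(1-\gamma)\nu_0+\gamma\delta_*$, and (c), (d) and (e) follow.

*The bits.* Call $*$ *special* for both signs, and call $H_2$ special for $\sigma=-$. The probability $q=q^\sigma(z)$ that $\overline W^\sigma$ outputs a special symbol is at most $\gamma+3\kappa\le2\gamma$. Let $U^\sigma(\cdot\mid z)$ be $\overline W^\sigma(\cdot\mid z)$ conditioned on a non-special output.

Let $\chi$ be the indicator that both bits are 0 when $\sigma=+$, and that both are 1 when $\sigma=-$. Define
$$W^\sigma(y\mid z,w,w')=\begin{cases}4\chi\,\overline W^\sigma(y\mid z)&\text{if $y$ is special},\\ (1-4q\chi)\,U^\sigma(y\mid z)&\text{otherwise.}\end{cases}$$
This is a channel, and its average over the bits is as prescribed. Since $4q\le1/(2m)$, we have (b).

It remains to check (a). A symbol representing an interval is output by $W^+$ only when both positions are inside the interval, and by $W^-$ only when both are outside. An outside position violates exactly one coordinate.

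The symbols $*$ and $H_2$ can be violated only in the third coordinate. For $*$, both bits are 0 under $W^+$ and both are 1 under $W^-$. For $H_2$, both positions avoid $\Sigma_2$ under $W^+$, so $a_3\le1$. Under $W^-$, both positions lie in $\Sigma_2$ and both bits are 1, so $a_3=2$. □

### 4.2. The sample

Given a 2-to-1 game, let $P$ consist of the pairs $(u,x)$ with $u$ a left vertex and $x\in X^{2R}$. Let $Q$ consist of the pairs $(v,y)$ with $v$ a right vertex and $y\in Y^R$. Generate a labeled example as follows.

1. Choose a sign $\sigma$, an edge $e=(u,v)$ and $x\in X^{2R}$, uniformly and independently.
2. For $j\in[R]$, let $\omega_j\in\Omega$ list the two entries of $x$ indexed by $\pi_e^{-1}(j)$, in order of index. Draw the $y_j$ independently from $W^\sigma(\cdot\mid\omega_j)$.
3. Output $\mathbf e_{(u,x)}+\mathbf e_{(v,y)}$, with label 1 if $\sigma=+$ and label 0 otherwise.

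Given $e$, all probabilities are rational with a constant common denominator. Listing the outcomes with the appropriate multiplicities gives a balanced pair sample $S$, whose length is linear in the number of edges.

**Lemma 4.** *If the game has value 1 and $\gamma\le\varepsilon$, then $S$ is a Yes instance.*

**Proof.** Let $c$ satisfy every edge. For $t=1,2,3$, give $f_t$ threshold zero, weight $-a_t(x_{c(u)})$ on the input $(u,x)$, and weight $b_t(y_{c(v)})$ on the input $(v,y)$. Then $f_t=1$ exactly when $a_t(x_{c(u)})\le b_t(y_{c(v)})$.

In every example, $x_{c(u)}$ is an entry of $\omega_{c(v)}$. By (a), all three units output 1 on a positive example, and exactly two do so on a negative example. By (e), $f_3$ vanishes on a proportion at most $\gamma$ of $S$. □

### 4.3. Hypotheses of bounded VC-dimension

For $h:\Omega^R\times Y^R\to\{0,1\}$ and a channel $W$, let $\Phi(W)=\mathbf E\,h(\omega,y)$, where $\omega\sim\mu^R$ and the $y_j$ are drawn independently from $W(\cdot\mid\omega_j)$.

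Our sample contains no independent noise, since that would destroy consistency. The first lemma lets us introduce noise in the analysis. Given a partition of $\Omega$, let $\Pi W$ be the channel that resamples its input from $\mu$ within its part, and then applies $W$.

**Lemma 5.** *Let $\dim h\le d$. Suppose that $W=\beta U+(1-\beta)V$ for channels $U,V$, where $U(\cdot\mid\omega)$ depends only on the part containing $\omega$. Let $m\ge1$ be an integer.*

1. *The channel $W'=\beta^m\,\Pi W+(1-\beta^m)W$ satisfies $|\Phi(W)-\Phi(W')|\le C\sqrt{d/m}$.*
2. *If $\beta=1-1/(2m)$, then $|\Phi(W)-\Phi(\Pi W)|\le4C\sqrt{d/m}$.*

**Proof.** Draw $\omega$, and then $m$ conditionally independent outputs $y^1,\dots,y^m\in Y^R$. To generate each $y^i_j$, toss a coin that selects $U$ with probability $\beta$ and $V$ otherwise. Form $\omega'$ by resampling $\omega_j$ within its part for every $j$ at which all $m$ coins selected $U$.

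At such a coordinate the outputs depend only on the part. So $(\omega',y^i)$ has the same distribution as $(\omega,y^i)$, and
$$\mathbf E\,\frac1m\sum_ih(\omega',y^i)=\Phi(W).$$

Let $y$ be a fresh output of $W$ on $\omega$. Apply (F1), conditionally on $\omega$, to the class of all rows of $h$. The maximum in (F1) covers the row $\omega'$, however that row depends on the $y^i$. Hence
$$|\Phi(W)-\mathbf E\,h(\omega',y)|\le C\sqrt{d/m}.$$
Each coordinate is resampled independently with probability $\beta^m$, and resampling is reversible with respect to $\mu$. Therefore $\mathbf E\,h(\omega',y)=\Phi(W')$, which proves part 1.

For part 2, write
$$W'=\beta U+(1-\beta)\beta^m\,\Pi V+(1-\beta)(1-\beta^m)V.$$
The first two terms depend only on the part, and the last has weight at most $1/(4m)$. So $W'$ satisfies the hypothesis of part 2 with $2m$ in place of $m$, and $\Pi W'=\Pi W$. Iterating gives channels that converge to $\Pi W$. Since $\Phi$ is continuous, the total change is at most $C\sqrt{d/m}\sum_{i\ge0}2^{-i/2}\le4C\sqrt{d/m}$. □

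The next lemma will bound a derivative of $\Phi$. Define
$$\Delta(\omega,y)=\frac{\overline W^+(y\mid\omega)-\overline W^-(y\mid\omega)}{\nu(y)},\qquad M=\max|\Delta|.$$
By (c), $\Delta$ has mean zero in each variable under $\mu\times\nu$. By (d), the operator with kernel $\Delta$ has norm at most $\lambda$, and so does its adjoint.

**Lemma 6.** *Give $\Omega^J\times Y^J$ the distribution $\mu^J\times\nu^J$, and let $h$ be a Boolean matrix on it with $\dim h\le d$. For $j\in J$, put*
$$A_j=\max_yI_{\{j\}}(h(\cdot,y)),\qquad A'_j=\max_\omega I_{\{j\}}(h(\omega,\cdot)).$$
*There is an absolute constant $C'$ such that, for all $0<\tau<1$,*
$$\Big|\sum_{j\in J}\mathbf E\big[h(\omega,y)\Delta(\omega_j,y_j)\big]\Big|\le C'd\,(\lambda+M\sqrt\tau)+\Lambda(\tau)M\max_j\min(A_j,A'_j).$$

**Proof.** Since $\Delta$ is centered, the $j$th term equals $\mathbf E_y\langle h(\cdot,y)_{\{j\}},\Delta(\cdot,y_j)\rangle_\mu$. Its modulus is at most $MA_j$, and by symmetry at most $MA'_j$. By Lemma 2, at most $\Lambda(\tau)$ indices have $A_j\ge\tau$. They account for the last term of the bound.

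Let $J_0$ be the set of remaining indices. For a function $g$ on $\Omega^J$, put
$$\xi_g(y)=\sum_{j\in J_0}\langle g_{\{j\}},\Delta(\cdot,y_j)\rangle_\mu.$$
This is linear in $g$. It is a sum of independent centered terms, with total variance at most $\lambda^2\sum_j\|g_{\{j\}}\|^2\le\lambda^2\|g\|^2$. The contribution of $J_0$ is at most $\mathbf E\max_{f\in\mathcal F}|\xi_f|$ in modulus, where $\mathcal F=\{h(\cdot,y):y\in Y^J\}$.

We bound this maximum by Dudley's chaining argument. For $i\ge1$, fix a $2^{-i}$-net in $\mathcal F$ as in (F2), and let $f^{(i)}$ be a point of it nearest to $f$. Put $f^{(0)}=0$. As $\mathcal F$ is finite, $f^{(i)}=f$ for all large $i$.

At level $i$ there are $\exp(O(di))$ differences $g=f^{(i)}-f^{(i-1)}$. Each has $\|g\|\le3\cdot2^{-i}$, and each term of $\xi_g$ is bounded by
$$M\|g_{\{j\}}\|\le M\min(2\tau,\ 3\cdot2^{-i})\le M\sqrt{6\tau}\,2^{-i/2}.$$
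By (F3), the expected maximum of $|\xi_g|$ at this level is
$$O\big(\lambda2^{-i}\sqrt{di}+M\sqrt\tau\,2^{-i/2}di\big).$$
Summing over $i$ completes the proof. □

We shall apply Lemma 6 after a random restriction that depends on an edge of the game. To obtain a labeling, we need short lists of coordinates that depend on neither the restriction nor the edge.

Suppose that the coordinates of a product space are partitioned into *blocks*, all of size one or all of size two. An *$\alpha$-restriction* $\rho$ leaves each block free independently with probability $\alpha$, and fixes the other coordinates to independent random values. We write $f|\rho$ for the restricted function.

**Lemma 7.** *Let $\mathcal Z$ be a finite probability space with full support, let $d\ge1$, and let $\alpha,\delta\in(0,1)$. There is an $\ell$ with the following property. For every $r$ and every Boolean class $\mathcal F$ on $\mathcal Z^r$ of VC-dimension at most $d$, there is a list $\mathcal L\subseteq[r]$ of size at most $\ell$ such that, for every partition into blocks, an $\alpha$-restriction $\rho$ satisfies*
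$$I_B(f|\rho)<\delta\quad\text{for all }f\in\mathcal F\text{ and all free blocks }B\text{ disjoint from }\mathcal L$$
*with probability at least $1-\delta$.*

**Proof.** Draw $x\in\mathcal Z^r$ and, independently, a set $A$ containing each coordinate independently with probability $\alpha/4$. Let $\rho'$ fix the coordinates outside $A$ to their values in $x$.

Call $i$ *heavy* for $\rho'$ if it belongs to a set $T\subseteq A$ with $|T|\le2$ and $\|(f|\rho')_T\|\ge\delta/4$ for some $f\in\mathcal F$. By Lemma 2, there are never more than $\Lambda_0=2\Lambda(\delta/4)$ heavy coordinates. Let $\mathcal L$ consist of the coordinates that are heavy with probability at least $\theta$, where $\theta>0$ is chosen below. Then $|\mathcal L|\le\Lambda_0/\theta$, and $\mathcal L$ does not depend on a partition.

Now fix a partition into blocks of size $s\in\{1,2\}$. *Mark* each block independently with probability $\alpha'$, where
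$$(1-\alpha')(1-\alpha/4)^s=1-\alpha.$$
Then $\alpha'\ge\alpha/2$. Let $\rho$ leave a block free if it is marked or meets $A$, and fix the other blocks according to $x$. This is an $\alpha$-restriction.

Call $B$ *bad* for $\rho$ if it is free and $I_B(f|\rho)\ge\delta$ for some $f\in\mathcal F$. Let $g_B(\rho')$ indicate that $B$ contains a heavy coordinate. We claim that
$$B\text{ is bad for }\rho\quad\Longrightarrow\quad\mathbf E[g_B\mid\rho]\ge\alpha\delta/32.\tag{1}$$

Fix such a $\rho$ and $f$. The conditional probability that $B\subseteq A$ is $(\alpha/4)^s/\alpha\ge\alpha/16$. Given $\rho$ and any such $A$, the further coordinates fixed by $\rho'$ have independent random values. So the function $\mathbf E[(f|\rho)\mid x_B]-\mathbf E(f|\rho)$ is the average of the corresponding functions for $\rho'$.

By convexity, $I_B(f|\rho')$ has conditional mean at least $\delta$. It is at most 1, so it is at least $\delta/2$ with conditional probability at least $\delta/2$. In that event one of its at most three orthogonal components has norm at least $\delta/4$, and $g_B=1$. This proves (1).

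Regard $g_B$ as a function of independent variables, one for each block, that describe $\rho'$ on that block. Their atoms have probabilities bounded below in terms of $\mathcal Z$ and $\alpha$. The restriction $\rho$ is determined by the marks and the variables of the unmarked blocks. Hence Jensen's inequality and (F4) give
$$\mathbf E\big(\mathbf E[g_B\mid\rho]\big)^2\le\sum_T(1-\alpha')^{|T|}\|(g_B)_T\|^2\le(\mathbf Eg_B)^{1+c},$$
where $c>0$ depends only on $\mathcal Z$ and $\alpha$.

We have $\sum_B\mathbf Eg_B\le\Lambda_0$, and $\mathbf Eg_B\le2\theta$ when $B$ is disjoint from $\mathcal L$. By (1) and Markov's inequality, the probability that some block disjoint from $\mathcal L$ is bad is at most
$$\Big(\frac{32}{\alpha\delta}\Big)^2(2\theta)^c\Lambda_0.$$
Choose $\theta$ to make this at most $\delta$. □

### 4.4. Proof of Theorem 2

Let $h$ be a Boolean $P\times Q$ matrix with $\dim h\le d$. Put $\alpha=\gamma^m$, and let $\tau,\delta\in(0,1)$. All parameters are chosen at the end.

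For each left vertex $u$, apply Lemma 7 to the class $\{x\mapsto h((u,x),q):q\in Q\}$ on $X^{2R}$, with the uniform distribution. For each right vertex $v$, apply it to the class $\{y\mapsto h(p,(v,y)):p\in P\}$ on $(Y,\nu)^R$. This gives lists $\mathcal L_u$ and $\mathcal L_v$ of size at most some $\ell$ that is independent of $R$.

Call an edge $e=(u,v)$ *matched* if $\pi_e(\mathcal L_u)$ meets $\mathcal L_v$. Choosing a random label from each nonempty list satisfies each matched edge with probability at least $\ell^{-2}$. So in a game of value at most $\eta$, the proportion of matched edges is at most $\ell^2\eta$.

For an edge $e=(u,v)$, identify $X^{2R}$ with $\Omega^R$ through $\pi_e$. Let $h_e$ be the submatrix of $h$ belonging to $u$ and $v$, and define $\Phi_e$ from it as in Section 4.3. Then
$$\operatorname{adv}(h)=\mathbf E_e\big[\Phi_e(W^+)-\Phi_e(W^-)\big].$$
We bound the difference for an unmatched edge $e$.

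*Introducing noise.* Partition $\Omega$ according to the two positions. By (b) and Lemma 5(2), replacing $W^\sigma$ by $\overline W^\sigma$ changes $\Phi_e$ by at most $4C\sqrt{d/m}$.

Next use the partition with a single part. By (c), Lemma 5(1) applies to $\overline W^\sigma$ with $U=\delta_*$ and $\beta=\gamma$. It replaces $\overline W^\sigma$ by $\alpha\nu+(1-\alpha)\overline W^\sigma$, where $\nu$ also denotes the channel that ignores its input and outputs a draw from $\nu$. Thus, if we put
$$V_t=t\overline W^++(1-t)\overline W^-,\qquad W_t=\alpha\nu+(1-\alpha)V_t,$$
we have
$$|\Phi_e(W^+)-\Phi_e(W^-)|\le10C\sqrt{d/m}+|\Phi_e(W_1)-\Phi_e(W_0)|.\tag{2}$$

*Interpolating.* Fix $t\in[0,1]$. Let $\rho$ leave each $j\in[R]$ free with probability $\alpha$, and otherwise fix $\omega_j\sim\mu$ and $y_j\sim V_t(\cdot\mid\omega_j)$. Filling the free coordinates from $\mu\times\nu$ gives the joint distribution defined by $W_t$.

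The derivative of $\mu(\omega)W_t(y\mid\omega)$ with respect to $t$ is $(1-\alpha)\mu(\omega)\nu(y)\Delta(\omega,y)$. The product rule therefore gives
$$\frac{d}{dt}\Phi_e(W_t)=\frac{1-\alpha}{\alpha}\ \mathbf E_\rho\sum_{j\text{ free}}\mathbf E\big[(h_e|\rho)\,\Delta(\omega_j,y_j)\big],\tag{3}$$
where the inner expectation uses $\mu\times\nu$ on each free coordinate. We apply Lemma 6 to the submatrix $h_e|\rho$.

The $\omega$-part of $\rho$ is an $\alpha$-restriction of $X^{2R}$ whose blocks are the fibres of $\pi_e$. Since $V_t$ sends $\mu$ to $\nu$, the $y$-part is an $\alpha$-restriction of $(Y,\nu)^R$. With probability at least $1-2\delta$, the conclusion of Lemma 7 holds for both parts.

As $e$ is unmatched, every $j$ satisfies $j\notin\mathcal L_v$ or $\pi_e^{-1}(j)\cap\mathcal L_u=\emptyset$. On the event just described, it follows that $\min(A_j,A'_j)<\delta$ for every free $j$. These quantities never exceed 1, so
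$$\mathbf E_\rho\max_j\min(A_j,A'_j)\le3\delta,$$
where an empty maximum is zero.

Integrate (3) over $t$, use (2), and bound the difference by 1 on each matched edge. For a game of value at most $\eta$, we obtain
$$|\operatorname{adv}(h)|\le10C\sqrt{\frac dm}+\frac{C'd\lambda}{\alpha}+\frac{C'dM\sqrt\tau}{\alpha}+\frac{3\Lambda(\tau)M\delta}{\alpha}+\ell^2\eta.$$

We make the five terms at most $\varepsilon/5$ each, from left to right.

1. Choose $m$, with $m\ge1/\varepsilon$. This fixes $\gamma$ and $\alpha$.
2. Choose $\lambda$. This fixes the gadget and $M$.
3. Choose $\tau$.
4. Choose $\delta$. This fixes $\ell$.
5. Choose $\eta$, and take $R$ from Theorem 1.

All these constants depend only on $d$ and $\varepsilon$. Games of value at most $\eta$ give No instances, and by Lemma 4 games of value 1 give Yes instances. □

### 4.5. Networks: proof of Theorem 3

Apply Theorem 2 with a sufficiently small $\varepsilon'$ and a sufficiently large $d$, as supplied by Lemma 1.

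For part 1, a Yes instance has optimum 1 when $k\ge3$, since hidden units may be repeated. When $k=2$ it has optimum at least $1-\varepsilon'$. On a No instance, every permitted classifier is correct on a proportion at most $(1+\varepsilon')/2$.

For part 2, expanding the square around $1/2$ shows that the average quadratic loss of $f$ on a balanced sample is
$$\tfrac14+\mathbf E\big(f-\tfrac12\big)^2-\tfrac12\operatorname{adv}(f)\ \ge\ \tfrac14-\tfrac12\operatorname{adv}(f).$$

Consider a No instance. In the first two cases, truncate $f$ to $[0,1]$, which does not increase the loss, and write $f=\int_0^1\mathbf 1[f\ge t]\,dt$. Each level set has dimension at most $d$. (For a squashing output unit, it is computed by a two-layer threshold network.) So $\operatorname{adv}(f)\le\varepsilon'$.

In the third case, the level sets of each hidden unit are threshold functions, so each hidden unit has advantage at most $\varepsilon'$ in modulus. Constants have advantage zero. By linearity, $\operatorname{adv}(f)\le B\varepsilon'$. □

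### 4.6. A small advantage: proof of Theorem 4

One of the $k$ units, say $f$, rejects at least a proportion $1/k$ of the negative examples. It accepts all positive examples, so $\operatorname{adv}(f)\ge1/k$.

Write $1-f(p,q)=\mathbf 1[a_p>b_q]$. The numbers $a_p,b_q$ take at most $n$ distinct values, and at most $4B+2$ if the weights are bounded. Replace them by their ranks, written with $l$ binary digits, where $l=O(\log n)$ or $O(\log 2B)$ respectively.

Splitting according to the first digit in which the ranks differ expresses $1-f$ as a sum of $l$ matrices. Each is a union of rectangles, one for each common prefix, with pairwise disjoint rows and pairwise disjoint columns. One of these matrices, $g$, has $|\operatorname{adv}(g)|\ge1/(kl)$.

Give each rectangle of $g$ an independent random sign, and assign that sign to its rows and columns. This yields random functions $\varphi,\psi$ with values in $\{-1,0,1\}$ such that $g(p,q)=\mathbf E\,\varphi(p)\psi(q)$. Each product $\varphi\psi$ is a signed sum of four rectangles. So some rectangle has advantage at least $1/(4kl)$ in modulus.

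The cut-norm algorithm of Alon and Naor [2] finds, in polynomial time, a rectangle whose advantage is within a constant factor of the largest in modulus. On pair samples, a rectangle $P'\times Q'$ is the threshold function $\mathbf 1[\sum_{i\in P'\cup Q'}x_i\ge2]$. Output this function or its complement, whichever has positive advantage. □

## 5. Extensions and future work

For two hidden units we obtain the optimal gap, but not exact consistency. Lemma 3 has no analogue with two coordinates. A pair of points attaining the two coordinate maxima would be sent by $W^+$ to a symbol that rejects nothing, and $W^-$ cannot output such a symbol. We do not know whether Theorem 2 holds with a conjunction of two units.

Our proof treats $d$ and $\varepsilon$ as constants. The fitting problem is trivial when $d=\log_2n$, and Theorem 4 solves it when $\varepsilon$ is a small multiple of $1/\log n$. It would be interesting to know how close to these two limits it remains hard.
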